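# The Branch-Length Likelihood Has No Spurious Optima on Trees with Short Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood estimation of branch lengths on a known binary tree under the Cavender–Farris–Neyman (CFN) model. Clancy, Lyu and Roch proved that coordinate ascent succeeds from a warm start when all branches are short and of comparable length, and they asked whether the warm start can be dropped. We show that it can. If every mutation probability is below an absolute constant, then the truth is the only stationary point of the population likelihood with finite branch lengths, and coordinate ascent converges to it from every such start of finite log-likelihood. The tree is arbitrary, and its branches need not be comparable. When the search is confined to a box, we prove the same for the empirical likelihood and its maximizer. The sample size is polynomial in the number of leaves for every tree shape, whereas the previous bound was exponential in the diameter. The proof adapts the odd-cycle and extremal argument that Ma, Olshevsky, Saligrama and Szepesvári introduced for crowdsourcing.

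## 1 Introduction

Phylogenetic software fits branch lengths by local search on a nonconcave likelihood, typically one branch at a time [8]. For arbitrary data this likelihood can have several maxima [14, 3]. The natural question is whether it can have bad maxima when the data come from the model.

The best answer so far is local. Clancy, Lyu and Roch [4, 5] assume that all true *and all candidate* mutation probabilities lie within constant factors of a small number $\delta$. They prove strong concavity on that region. They deduce that coordinate ascent converges if it starts within Euclidean distance $O(\delta)$ of the truth, with a sample requirement of at least $(C/\delta)^{\mathrm{diam}(T)+8}$. Removing the assumption on the starting point is posed as a problem after Theorem 3.4 of [5].

Our approach comes from Ma, Olshevsky, Saligrama and Szepesvári [11]. They estimate worker skills $s_i$ by rank-one least squares, whose critical points solve
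$$\sum_j N_{ij}(s_is_j-x_ix_j)x_j=0\quad\text{for all } i. \tag{1}$$
To exclude positive solutions other than $s$, they examine the coordinates where the discrepancy between $x$ and $s$ is extreme. An odd cycle prevents overestimates and underestimates from cancelling. The argument needs no convexity, and it allows arbitrary positive weights, so the weights may depend on $x$.

The likelihood equation of a branch has the form (1), with weights that depend on $x$. Moreover, the three branches at an internal node interact along a triangle. We use these triangles to force every stationary point into the short-branch region. We then show that the largest discrepancy in the tree is at most a small multiple of itself, and so vanishes.

**Notation and conventions:** $\mathbb P$ and $\mathbb E$ refer to the true model, and $\mathbb I\{\cdot\}$ is an indicator. We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$, and $u\asymp v$ if $u\lesssim v\lesssim u$. The absolute constants $c_0$ and $C_0$ are sufficiently small and sufficiently large, respectively. Longer proofs are in the appendices.

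## 2 Problem Setup

Let $T=(V,E)$ be a tree with $n\ge3$ leaves whose internal nodes have degree three, so $|E|=2n-3$. For $x\in[0,1]^E$, the CFN model gives a configuration $\sigma\in\{\pm1\}^V$ probability
$$\frac12\prod_{e=vv'}\frac{1+x_e\sigma_v\sigma_{v'}}2 .$$
Thus the variables $\tau_e=\sigma_v\sigma_{v'}$ are independent with means $x_e$. Edge $e$ has mutation probability $(1-x_e)/2$ and length $-\frac12\log x_e$.

Let $P_x(y)$ be the probability of the leaf pattern $y$. The true parameter is $s\in(0,1)^E$. The population log-likelihood, and its version for $k$ independent samples, are
$$\ell(x)=\mathbb E\log P_x(y),\qquad \hat\ell(x)=\frac1k\sum_{j=1}^k\log P_x(y^{(j)}).$$
We call $x$ *regular* if $\ell(x)>-\infty$, that is, if $P_x(y)>0$ for all $y$. Every point of $[0,1)^E$ is regular.

A regular point of a box is *stationary* if it satisfies the first-order conditions for a maximum. That is, $\partial_e\ell\le0$ unless $x_e$ is at its upper limit, and $\partial_e\ell\ge0$ unless $x_e$ is at its lower limit.

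### 2.1 Messages

We recall the standard recursion for posterior means [8, 2]. Fix a regular $x$, and orient an edge $e$ from $v$ to $v'$. Its *branch* is the component of $T-e$ containing $v$.

The message $m$ *sent* by $v$ is the conditional mean of $\sigma_v$, under parameter $x$, given the leaves of the branch. The message *received* by $v'$ is $x_em$. A leaf sends its spin. An internal node that receives $a$ and $b$ on its other two edges sends
$$a\circ b=\frac{a+b}{1+ab}.$$
A star, as in $m^*$, marks the same message computed with $s$ in place of $x$.

Let $m,m'$ be the two messages sent along $e$, and put $Y=Y_e=mm'$. Let $a,b,c$ be the messages received at an internal node. By Bayes' rule, $P_x(y)$ is the product of the marginals of the two branches at $e$, or of the three branches at the node, multiplied respectively by
$$1+x_eY\qquad\text{or}\qquad Z=1+ab+bc+ca. \tag{2}$$
For just two branches at a node, the factor is $1+ab$. By regularity, all these factors are positive on every pattern.

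Messages are odd, nondecreasing functions of the leaves. Capital letters denote *signed* messages:
$$X=\sigma_vm,\qquad A=\sigma_{v'}x_em=\tau_ex_eX.$$
By oddness, $X$ depends only on the variables $\tau$ inside its branch. Hence the signed messages $A,B,C$ received at a node are independent, and $Y=\tau_eXX'$ is a product of independent factors.

**Lemma 1.** *Every signed message $U$ satisfies $\mathbb P(U\ge t)\ge\mathbb P(U\le-t)$ for all $t$. Consequently, for nonincreasing $h\ge0$,*
$$\mathbb E\big[h(1-|U|)\,\mathbb I\{U\ge0\}\big]\ge\tfrac12\,\mathbb E\,h(1-|U|).$$
*Moreover, $\mathbb EY_e\ge\lambda\max|Y_e|$ for every $e$, where $\lambda=\prod_{e'\in E}s_{e'}$.*

*Proof.* Let each edge $e'$ copy the spin with probability $s_{e'}$ and otherwise draw a fresh uniform spin. This couples the patterns $y^+\ge y^-$ generated from the root spins $+1$ and $-1$. Since messages are odd and nondecreasing, $U$ stochastically dominates $-U$. Integrating over the level sets of $h$ gives the displayed bound.

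If all edges of the branch copy, then $m(y^+)-m(y^-)=2\max|m|$. So $\mathbb EX$ is at least $\max|m|$ times the probability of that event. Now use $\mathbb EY=s_e\,\mathbb EX\,\mathbb EX'$. ∎

## 3 Maximum Likelihood as Weighted Least Squares

The next two identities connect the likelihood with (1).

**Lemma 2.** *At a regular point,*
$$\partial_e\ell(x)=\mathbb E\,\frac{Y}{1+x_eY}=\mathbb E\,\frac{(s_eY^*-x_eY)\,Y}{1-x_e^2Y^2}.$$

*Proof.* The first equality follows from (2). Let $\mathbb E_0$ denote expectation under the product of the two true branch marginals. By (2), the derivative equals
$$\mathbb E_0\,\frac{(1+s_eY^*)(Y-x_eY^2)}{1-x_e^2Y^2}.$$
Flipping all leaves of one branch preserves $\mathbb E_0$ and negates $(Y,Y^*)$. So the odd terms vanish, and the even terms have the same mean under $\mathbb E_0$ and $\mathbb E$. ∎

**Lemma 3 (the odd cycle).** *Let $1,2,3$ be the edges at an internal node, carrying $a,b,c$, and put $G_i=x_i\partial_i\ell(x)$. Then*
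$$\mathbb E\frac{ab}{Z}=\frac{G_1+G_2-G_3}2,\qquad \mathbb E\frac1Z=1-\frac{G_1+G_2+G_3}2 .$$

*Proof.* By (2), $G_1=\mathbb E[ab/Z]+\mathbb E[ac/Z]$, and similarly for $G_2$ and $G_3$. The matrix of this system is the signless incidence matrix of a triangle. Inverting it gives the first identity, and summing the equations gives the second. ∎

### 3.1 Coordinate Ascent

By (2), both $\ell$ and $\hat\ell$ are concave in each coordinate. *Coordinate ascent* on a box repeatedly selects an edge $e$ and replaces $x_e$ by a maximizer over its allowed interval, with the other coordinates fixed. The *cyclic* version sweeps through the edges in a fixed order. The *random* version selects a uniform edge at each step.

## 4 Theoretical Results

Throughout this section and the appendices, we assume
$$0<\delta\le c_0,\qquad s\in[1-\delta,1)^E .$$
No constant depends on the tree or on $\min_e(1-s_e)$.

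### 4.1 Uniqueness

**Theorem 1 (no spurious optima).** *The only stationary point of $\ell$ in $(0,1]^E$ is $s$. The only regular local maximum of $\ell$ on $[0,1]^E$ is $s$.*

The first statement must exclude zero coordinates, because $x=0$ is stationary. It is the case $\xi=0$ of the following stability result.

**Theorem 2 (stability).** *Let $0<\kappa\le c_0$ and $0\le\xi\le c_0\kappa^2$. Suppose that $x\in[\kappa,1]^E$ is regular and that, for every edge,*
$$\partial_e\ell(x)\le\xi\ \text{ if }x_e<s_e,\qquad \partial_e\ell(x)\ge-\xi\ \text{ if }x_e>2\kappa. \tag{3}$$
*Then $\|x-s\|_\infty\le C_0\delta\xi$.*

The proof rests on three lemmas, each under the hypotheses of Theorem 2. The first uses the odd cycle.

**Lemma 4.** *Every signed message $U$ satisfies $\mathbb E(1-U)\lesssim\delta$.*

For the extremal argument we need a measure of discrepancy that works for arbitrarily unequal branch lengths. For a sent or received message $z$, define its *doubt* $d_z=1-|z|$ and its *error* $r_z=|z-z^*|$. These depend only on the corresponding signed messages, so they are independent across disjoint branches. Put
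$$I_z(t)=\mathbb E\frac1{d_z+t},\qquad N_z(t)=\mathbb E\frac{r_z}{d_z+t},\qquad J_z(\theta)=\sup_{\theta\le t\le1}\frac{N_z(t)^2}{I_z(t)} .$$
The *partner* $\bar z$ is the opposite message at the same end of the same edge. Thus $m$ and $x_em'$ are partners, as are $x_em$ and $m'$. The *discrepancy* of $z$ is
$$D(z)=\big(\mathbb E\,J_z(d_{\bar z})\big)^{1/2}.$$
It is finite: if $d_{\bar z}$ can vanish, then regularity implies that $d_z$ never does.

**Lemma 5.** *Let $m,m'$ be sent along $e$, and put $\Delta=D(m)+D(m')+\xi\sqrt\delta$. Then $|x_e-s_e|\lesssim\sqrt\delta\,\Delta$, and both messages received along $e$ have discrepancy $\lesssim\Delta$.*

**Lemma 6.** *If $a,b$ are received at the same node, then $D(a\circ b)\lesssim\delta^{1/6}(D(a)+D(b))$.*

*Proof of Theorem 2.* Choose a sent message with the largest discrepancy $D_{\max}$. If a leaf sends it, then $D_{\max}=0$. Otherwise, Lemmas 5 and 6 give
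$$D_{\max}\lesssim\delta^{1/6}\big(D_{\max}+\xi\sqrt\delta\big).$$
For small $c_0$, both cases give $D_{\max}\le\xi\sqrt\delta$. Lemma 5 now yields $|x_e-s_e|\lesssim\delta\xi$ for every edge. ∎

### 4.2 Convergence of Coordinate Ascent

We begin with the noiseless case.

**Theorem 3.** *Cyclic coordinate ascent for $\ell$ on $[0,1]^E$ converges to $s$ from every regular starting point in $(0,1]^E$.*

With finitely many samples, we impose a largest and a smallest allowed branch length. The search is over $\mathcal B=[\kappa,1-f]^E$.

**Theorem 4.** *Let $0<\kappa\le c_0$ and $f>0$, and suppose that $s_e\le1-3f$ for all $e$. Let $0<\xi\le c_0\kappa^2/2$, let $\rho\in(0,1)$, and let*
$$k\ge\frac{C_0}{f^2\xi^2}\Big(n\log\frac n{f\xi}+\log\frac1\rho\Big).$$
*With probability at least $1-\rho$, the following hold.*

*(i) Every stationary point of $\hat\ell$ on $\mathcal B$ is within $2C_0\delta\xi$ of $s$ in each coordinate.*

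*(ii) If also $\xi\le c_0f^3/n^2$, then $\hat\ell$ has exactly one stationary point on $\mathcal B$, its maximizer $\hat x$. Cyclic coordinate ascent converges to $\hat x$ from every point of $\mathcal B$.*

*(iii) Under the condition in (ii), a step of random coordinate ascent from any $x\in\mathcal B$ multiplies $\hat\ell(\hat x)-\hat\ell(x)$, in expectation, by at most*
$$1-\frac{\xi^2f^2}{8n^2\log(2/f)} .$$

For fixed $\kappa$, $f$ and $\rho$, part (i) needs $O(n\log n)$ samples at fixed accuracy. Parts (ii) and (iii) need $O(n^5\log n)$ samples. In general, the sample size and the number of random steps are polynomial in $n$, $1/f$ and $1/\kappa$.

## 5 Related Work

The closest results are those of Clancy, Lyu and Roch [4, 5]. Theorems 1, 3 and 4 remove their warm start and their assumption of comparable branch lengths. Theorem 4 also removes the exponential dependence of the sample size on the diameter. They prove a local convergence rate independent of the tree, which we do not recover. Their coordinate updates range over $[-1,1]$, while our finite-sample updates are confined to $\mathcal B$.

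With Sly [6], the same authors showed that posterior means remain accurate when short branch lengths are misspecified by constant factors. Lemmas 4 and 6 exploit the same mechanism, in which an independent reliable message corrects errors. In Lemma 4, however, the shortness of the candidate branches is derived from stationarity.

Dagan, Daskalakis and Kandiros [7] proved that the population likelihood of a *Gaussian* latent tree has a unique nontrivial stationary point. They reduce the likelihood equations to a quadratic system of type (1). Gaussian conditional means are linear in the leaves. Binary conditional means are not, and controlling their shape is the main work here.

Fukami and Tateno [9] studied the likelihood of a single branch. Steel [14] and Chor et al. [3] constructed data with several maxima, and Rogers and Swofford [12] investigated the question by simulation.

The use of an odd cycle together with an extremal discrepancy is taken from [11], whose single-coin model corresponds to the CFN model on a star. We use their method but none of their theorems.

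## 6 Conclusions

On every binary tree with sufficiently short branches, the population CFN likelihood has no spurious local maximum, and coordinate ascent needs no warm start. Polynomially many samples preserve both properties on a box. The constant $c_0$ is absolute, but we have not computed it. We do not settle uniqueness for arbitrary $s\in(0,1)^E$ or for models with more than two states. Our global rate is proved only for the random update order.

## Appendix A. Proof of Theorem 1

By Gibbs' inequality, $s$ is a global maximum. Any stationary $x\in(0,1]^E$ satisfies (3) with $\xi=0$ and $\kappa=\min(c_0,\min_ex_e)$. So $x=s$ by Theorem 2.

Now suppose that a regular local maximum has $x_e=0$. By Lemmas 1 and 2,
$$0\ge\partial_e\ell=\mathbb EY_e\ge\lambda\max|Y_e|.$$
Hence $Y_e\equiv0$, and $\ell$ is constant along coordinate $e$. Raising $x_e$ to a sufficiently small value in $(0,s_e)$ therefore gives another local maximum. Repeating this for each zero coordinate produces a local maximum in $(0,1]^E$ different from $s$, a contradiction. ∎

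## Appendix B. Proof of Theorem 2

It remains to prove Lemmas 4, 5 and 6. Write $q_e=1-x_e$.

If $x_e\le2\kappa$, then $G_e=\mathbb E[x_eY-x_e^2Y^2/(1+x_eY)]\ge-8\kappa^2\,\mathbb EY^2$, because $\mathbb EY\ge0$. Together with (3), this gives, for every edge,
$$G_e\ge-\xi-8\kappa^2\,\mathbb EY_e^2\ge-\tfrac12. \tag{4}$$
Thus $\mathbb E[1/(1+x_eY)]=1-G_e\le2$, and $\mathbb E[1/Z]\le2$ by Lemma 3. Also $Z=(1+AB)(1+(A\circ B)C)\le2(1+AB)$. So at every node, for every ordering of its three edges,
$$\mathbb E\frac1{1+AB}\le4,\qquad \mathbb E\frac1{1+A(B\circ C)}\le4. \tag{5}$$

### B.1 Proof of Lemma 4

For a random variable $U\in[-1,1]$ and $t>0$, define
$$L_U=\frac{1-U}{1+U}\in[0,\infty],\qquad \varphi_U(t)=\mathbb E\min(1,tL_U),\qquad \varepsilon(U)=\varphi_U(1).$$
The function $\varphi_U$ is concave and nondecreasing, and $\varepsilon(U)\le\mathbb E(1-U)\le2\varepsilon(U)$. We have $L_{A\circ B}=L_AL_B$, and regularity excludes the product $0\cdot\infty$.

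**1. Four inequalities.**

**1.1.** Suppose that $U,W$ are independent, that $\mathbb E[1/(1+UW)]\le4$, and that $\mathbb P(L_W\le\zeta)\ge\frac12$. Then
$$\varphi_U(t)\lesssim t+\zeta. \tag{6}$$
Indeed, $1+UW\le(1+U)+(1-W)$ and $1-W\le2L_W$, so $\mathbb E[1/(1+U+2\zeta)]\le8$. With $r=t+2\zeta$, we have $\min(1,tL_U)\le3r/(1+U+r)$. Taking expectations gives (6).

**1.2.** For $A=\tau_ex_eX$,
$$\varphi_A(t)\le\delta+tq_e+\varphi_X(t). \tag{7}$$
Indeed, $\mathbb P(\tau_e=-1)\le\delta$. When $\tau_e=1$, we have $L_A=(L_X+w)/(1+wL_X)\le L_X+q_e$, where $w=(1-x_e)/(1+x_e)$.

**1.3.** At a node, $\varepsilon(A\circ B)\le\varepsilon(A)+\varepsilon(B)$, and
$$\varphi_{A\circ B}(t)\le\varphi_A(t\varepsilon(B))+\varphi_B(t\varepsilon(A))+\varepsilon(A)\varepsilon(B). \tag{8}$$
The first bound holds pointwise before taking expectations. For (8), split into the events $L_B\le1$, $L_A\le1$ and $\min(L_A,L_B)>1$. Apply independence and Jensen's inequality to the first two, and independence to the third.

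**1.4.** If the messages sent along $e$ satisfy $\varepsilon(X),\varepsilon(X')\le\frac1{10}$, then either $q_e\le\delta$ or
$$q_e\le8\big(\delta+\varphi_X(q_e)+\varphi_{X'}(q_e)\big). \tag{9}$$
To see this, let $q_e>\delta$. Then $x_e<s_e$, so $\mathbb E[Y/(1+x_eY)]\le\xi$. Since $\mathbb EY\ge\frac12$, the positive values of $Y$ contribute at least $\frac14$ to this expectation. Therefore
$$\mathbb E\,\frac{q_e\,\mathbb I\{Y<0\}}{1-x_e|Y|}\ge\frac{q_e}8 .$$
The integrand is at most $1$. It is at most $q_eL_X$ when $X<0$, and at most $q_eL_{X'}$ when $X'<0$. If neither holds, then $Y<0$ requires $\tau_e=-1$. This proves (9).

**2. The induction.** Put $\eta=R\delta$, with an absolute constant $R\ge1$ to be chosen. The implied constants below do not depend on $R$. We choose $c_0$ after $R$, so $\eta$ is as small as needed.

We first record a consequence of Step 1:
$$\text{if }\varepsilon(A),\varepsilon(B),\varepsilon(C)\lesssim\eta\text{ at a node, then }\varphi_{A\circ B}(\eta)\lesssim\eta^2. \tag{10}$$
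By Markov's inequality, $L_{B\circ C}\lesssim\eta^2$ with probability at least $\frac12$. So (5) and (6) give $\varphi_A(t)\lesssim t+\eta^2$, and likewise for $B$. Now (8) gives (10).

Call an edge *good* if both signed messages received along it have $\varepsilon\le\eta$. A good edge has $q_e\le2\eta$.

Root $T$ at a leaf. Consider an internal node with child edges $1,2$ and parent edge $3$, and suppose that all edges below $1$ and $2$ are good. We show that $1$ and $2$ are good.

Let $X_1,X_2$ be the signed messages sent upward on these edges. By 1.3, $\varepsilon(X_i)\le2\eta$. The node receives $A=\tau_1x_1X_1$, $B=\tau_2x_2X_2$ and $C$, and it sends $X_1'=B\circ C$ and $X_2'=A\circ C$ downward. The induction hypothesis says nothing about $C$. Assume $x_1\ge x_2$.

**2.1. The odd cycle gives $q_1\lesssim\eta$.** We may suppose that $q_1>\delta$, so that $G_1,G_2\le\xi$ by (3). Since $|Y_3|\le|A\circ B|\le2x_1$, inequality (4) gives $G_3\ge-\xi-32\kappa^2x_1^2$. Put $U=\tau_1X_1\tau_2X_2$, so that $ab=x_1x_2U$. By Lemma 3,
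$$\mathbb E\frac UZ\le\frac{3\xi+32\kappa^2x_1^2}{2x_1x_2}\le\frac{3\xi}{2\kappa^2}+16\kappa\le\frac1{16}.$$
As $Z\le4$ and $\mathbb EU\ge\frac12$, the positive values of $U$ contribute at least $\frac18$. When $U<0$,
$$Z\ge1+AB-|A+B|\ge1-\max(|A|,|B|)\ge q_1 .$$
Hence $q_1\le16\,\mathbb P(U<0)\lesssim\eta$.

**2.2. A rough bound on both edges.** By (7), $\varepsilon(A)\lesssim\eta$. Applying (5) and (6) to the pair $C,A$ gives $\varphi_C(t)\lesssim t+\eta$. Conditioning on $A$, we obtain $\varepsilon(X_2')\lesssim\varepsilon(A)+\eta\lesssim\eta$.

Then (9) gives $q_2\lesssim\eta$. In turn, $\varepsilon(B)\lesssim\eta$ and $\varepsilon(X_1')\lesssim\eta$. By (7), all four messages received along edges $1,2$ have $\varepsilon\lesssim\eta$.

**2.3. The upward messages.** We claim that
$$\varphi_{X_i}(\eta)\lesssim\eta^2,\qquad\varepsilon(X_i)\lesssim\delta+\eta^2. \tag{11}$$
Both quantities vanish if a leaf sends $X_i$. Otherwise, the first bound follows from 2.2 and (10).

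For the second, write $X_i=A'\circ B'$. Each of $A',B'$ arrives along a good edge, from a leaf or from a node with three good edges. So (7) and (10) give $\varphi_{A'}(\eta),\varphi_{B'}(\eta)\lesssim\delta+\eta^2$. Now apply (8) with $t=1$.

**2.4. Closing the induction.** Applying (5) and (6) to the pair $C,A\circ B$ gives $\varphi_C(t)\lesssim t+\eta^2$. Conditioning on $B$ or on $A$,
$$\varphi_{X_1'}(t)\lesssim\varphi_B(t)+\eta^2,\qquad\varphi_{X_2'}(t)\lesssim\varphi_A(t)+\eta^2. \tag{12}$$
By (7), (11) and (12), $\varphi_{X_i'}(\eta)\lesssim\delta+\eta^2$. Since $q_i\lesssim\eta$, concavity and (9) improve this to $q_i\lesssim\delta+\eta^2$.

Using (7), (11) and (12) with $t=1$, all four messages received along edges $1,2$ now have $\varepsilon\le C_1(\delta+\eta^2)$, for an absolute $C_1\ge1$. Take $R=2C_1$ and $c_0\le R^{-2}$. Then both edges are good.

By induction, every edge except possibly the one at the root is good. Rooting at another leaf covers that edge. Finally, 1.3 bounds the sent messages. ∎

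By Lemma 4 and Jensen's inequality, every message satisfies
$$\mathbb Ed_z\lesssim\delta,\qquad I_z(t)\gtrsim\frac1{t+\delta}. \tag{13}$$

### B.2 Proof of Lemma 5

Put $a=x_em$, $a'=x_em'$ and $K=\mathbb E[1/(1-x_e|Y|)]$. We have
$$1-x_e|Y|\asymp d_m+d_{a'}\asymp d_a+d_{m'} .$$
Hence $K\gtrsim1/\delta$ and $\mathbb EI_m(d_{a'})\asymp\mathbb EI_a(d_{m'})\asymp K$. Lemma 2 reads
$$\partial_e\ell=(s_e-x_e)\,\mathbb E\frac{Y^2}{1-x_e^2Y^2}+s_e\,\mathbb E\frac{(Y^*-Y)Y}{1-x_e^2Y^2}.$$
The first expectation is at least $K/2-1\ge K/4$. By (3), $\operatorname{sgn}(s_e-x_e)\,\partial_e\ell\le\xi$. Since $|Y^*-Y|\le r_m+r_{m'}$, we obtain
$$|x_e-s_e|\,K\lesssim\xi+\mathbb EN_m(d_{a'})+\mathbb EN_{m'}(d_a)\lesssim\xi+\big(D(m)+D(m')\big)\sqrt K .$$
The last step uses $N_z\le\sqrt{J_zI_z}$ and the Cauchy–Schwarz inequality. Thus $|x_e-s_e|\sqrt K\lesssim\Delta$, which gives the first claim.

For $t\in[0,1]$, put $\tilde t=1-x_e(1-t)$. Then $d_a+t\asymp d_m+q_e+t\asymp d_m+\tilde t$, and $r_a\le r_m+|x_e-s_e|$. Therefore
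$$I_a(t)\asymp I_m(\tilde t),\qquad N_a(t)\lesssim N_m(\tilde t)+|x_e-s_e|\,I_a(t).$$
It follows that $J_a(\theta)\lesssim J_m(\tilde\theta)+|x_e-s_e|^2I_a(\theta)$. For $\theta=d_{m'}$ we have $\tilde\theta=d_{a'}$. Taking expectations gives
$$D(a)^2\lesssim D(m)^2+|x_e-s_e|^2K\lesssim\Delta^2 .$$
The same argument applies to $a'$. ∎

### B.3 Confident messages

With no lower bound on the branch lengths, doubts can be arbitrarily small. The next lemma shows that any attainable level of confidence is attained fairly often, and that confident errors are rare.

**Lemma 7.** *Let $a$ be a received message, and let $\alpha_0$ be the smallest value of $d_a$.*

*(i) For $t\in[\alpha_0,1]$ with $t>0$,*
$$\mathbb E\Big[\min\Big(1,\frac t{1-A}\Big)^2\Big]\gtrsim t^{1/5}.$$
*In particular, $\mathbb E[\min(1,t/d_a)^2]\gtrsim t^{1/5}$ and $I_a(t)\ge\mathbb E[1/(t+1-A)]\gtrsim t^{-4/5}$.*

*(ii) If $b$ is another message received at the same node, then for $t\in[\alpha_0,1]$,*
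$$\mathbb E\big[r_b\max(d_b,t)^{-3/5}\big]\lesssim\delta^{1/4}.$$

*Proof.* (i) Write $\pi_U=\min L_U$, put $t_0=4^{-5}$, and define
$$F_A(t)=\mathbb E\Big[\Big(\frac t{t+L_A-\pi_A}\Big)^2\Big].$$
By Lemma 4, for small $c_0$, every received message has $\pi_A\le t_0$ and $F_A(t)\ge\frac12$ for all $t\ge t_0^2$. We show by induction on the branch that
$$F_A(t)\ge2t^{1/5}\quad\text{for all positive } t\in[\pi_A,t_0].$$
Since $2t_0^{1/5}=\frac12$, only $t<t_0^2$ needs an argument.

Write $A=\tau_ex_eX$. The map $h(L)=(L+w)/(1+wL)$ from 1.2 is increasing and $1$-Lipschitz. Since $\max X=\max|X|$, we have $\pi_X\le1$ and $\pi_A=h(\pi_X)\ge\pi_X$. So $L_A-\pi_A\le L_X-\pi_X$ on the event $\tau_e=1$. This event has probability at least $\frac12$ and is independent of $X$.

If a leaf sends $X$, then $L_X=0$ and $F_A(t)\ge\frac12$. Otherwise $X=A'\circ B'$, and $\pi_{A'}\pi_{B'}=\pi_X\le t<t_0^2$. We can therefore factor $t=t't''$ with $t'\in[\pi_{A'},t_0]$ and $t''\in[\pi_{B'},t_0]$. Expanding the product shows that
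$$t+L_X-\pi_X\le(t'+L_{A'}-\pi_{A'})(t''+L_{B'}-\pi_{B'}).$$
By independence, $F_A(t)\ge\frac12F_{A'}(t')F_{B'}(t'')\ge2t^{1/5}$. This completes the induction.

Finally, $\pi_A\le\alpha_0$, and $t+L_A-\pi_A\ge\frac12\max(t,1-A)$ for $t\ge\pi_A$. This proves (i).

(ii) Let $v$ be the node, and set $\operatorname{sgn}0=1$. Then $r_b\le d_b+(1-b^*\operatorname{sgn}b)$. Since $b^*$ is the true conditional mean of $\sigma_v$ given the leaves of its branch,
$$\mathbb Er_b\le\mathbb Ed_b+2\,\mathbb P(B\le0)\lesssim\delta .$$
For the same reason, when $0<u<1$,
$$\mathbb E[r_b\mathbb I\{d_b\le u\}]\le u+2\,\mathbb P(B\le u-1).$$
If also $u\ge\alpha_0$, then (5) and (i) give
$$4\ge\mathbb E\frac1{1+AB}\ge\mathbb P(B\le u-1)\,\mathbb E\frac1{u+1-A}\gtrsim\mathbb P(B\le u-1)\,u^{-4/5}.$$
Consequently, $\mathbb E[r_b\mathbb I\{\max(d_b,t)\le u\}]\lesssim\min(\delta,u^{4/5})$ for all $u\in(0,1]$; the left side vanishes when $u<t$. By regularity, $\max(d_b,t)>0$. Summing over dyadic scales bounds the expectation in (ii) by a constant times
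$$\sum_{j\ge0}2^{3j/5}\min(\delta,2^{-4j/5})\lesssim\delta^{1/4}.\qquad∎$$

### B.4 Proof of Lemma 6

Let $a,b,c$ be the messages received at the node, with doubts $\alpha,\beta,\gamma$. Put $m=a\circ b$, whose partner is $c$. By regularity, at most one of the three doubts has $0$ in its range. This ensures that the denominators below are positive.

Fix a value $\theta$ of $\gamma$ and a number $t\in[\theta,1]$. Put
$$\bar J_a=\mathbb EJ_a(\theta\beta),\qquad\bar J_b=\mathbb EJ_b(\theta\alpha).$$
We will prove
$$N_m(t)\lesssim\delta^{1/6}\sqrt{I_m(t)}\,\Big(\sqrt{\bar J_a}+\sqrt{\bar J_b}\Big). \tag{14}$$

**1. The lemma follows from (14).** Taking the supremum over $t$ and averaging over $\theta$ gives
$$D(m)^2\lesssim\delta^{1/3}\big(\mathbb EJ_a(\beta\gamma)+\mathbb EJ_b(\alpha\gamma)\big).$$
When $B,C\ge0$, we have $d_{b\circ c}\le\beta\gamma$. Since $J_a$ is nonincreasing, two applications of Lemma 1 give
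$$\mathbb EJ_a(\beta\gamma)\le4\,\mathbb EJ_a(d_{b\circ c})=4D(a)^2.$$
The same holds for $b$.

**2. A lower bound on $I_m$.** In the same way, Lemma 1 gives $I_m(t)\ge\frac14\mathbb E[1/(\alpha\beta+t)]$. For positive $u\in[t,1]$, we have $(\alpha+t/u)(\beta+u)\ge\alpha\beta+t$. Hence
$$I_m(t)\gtrsim I_a(t/u)\,I_b(u),\qquad\text{and in particular}\quad I_m(t)\gtrsim I_a(t). \tag{15}$$

**3. Splitting $N_m$.** Direct calculation gives
$$m-m^*=\frac{(a-a^*)(1-bb^*)+(b-b^*)(1-aa^*)}{(1+ab)(1+a^*b^*)}.$$
The factor $1+a^*b^*$ is the density of the true law of the two branches with respect to the product of their marginals. It therefore cancels when we take expectations.

We have $1-bb^*\le2\beta+r_b$ and $1-aa^*\le2\alpha+r_a$. Also
$$(1+ab)(d_m+t)\ge\begin{cases}\alpha\beta+t,&ab\ge0,\\ \min(\alpha,\beta)+t\max(\alpha,\beta),&ab<0.\end{cases}$$
The pairs $(\alpha,r_a)$ and $(\beta,r_b)$ are independent, with the same distributions under both laws. So $N_m(t)$ is at most a constant times the sum of the following four terms and their counterparts with $a,b$ exchanged:
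$$S_1=\mathbb E\frac{r_a(\beta+r_b)}{\alpha\beta+t},\qquad S_2=\mathbb E\frac{r_a\beta}{\alpha+t\beta},$$
$$S_3=\mathbb E\frac{r_ar_b\,\mathbb I\{\alpha\le\beta\}}{\alpha+t\beta},\qquad S_4=\mathbb E\frac{r_a\beta}{\beta+t\alpha}.$$
Put $M=\sqrt{\bar J_aI_m(t)}$. It suffices to show that each $S_i\lesssim\delta^{1/6}M$. Note that $J_a(u)\le\bar J_a$ for all $u\in[\theta,1]$.

**3.1.** Condition on $(\beta,r_b)$ and put $u=\max(\beta,t)$. Then $\alpha u+t\le2(\alpha\beta+t)$. By (15) and Lemma 7(i) for $b$, we have $N_a(t/u)\lesssim Mu^{2/5}$. Hence
$$S_1\le2\,\mathbb E\Big[\frac{\beta+r_b}u\,N_a(t/u)\Big]\lesssim M\,\mathbb E\big[\beta^{2/5}+r_bu^{-3/5}\big]\lesssim\delta^{1/4}M .$$
The last step uses (13) and Lemma 7(ii) with $c$ in place of $a$. This is allowed because $t\ge\theta\ge\min\gamma$.

**3.2.** For $\beta>0$ we have $I_a(t\beta)\le I_a(t)/\beta$. So (15) gives
$$N_a(t\beta)\lesssim\sqrt{J_a(\theta\beta)\,I_m(t)/\beta}. \tag{16}$$
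By the Cauchy–Schwarz inequality,
$$S_2=\mathbb E[\beta N_a(t\beta)]\lesssim\sqrt{\mathbb E\beta}\;M\lesssim\sqrt\delta\,M.$$

**3.3.** The function $uN_a(u)$ is nondecreasing and $I_a(u)$ is nonincreasing. Therefore
$$J_a(\theta u)\min(1,u/u')^2\le J_a(\theta u')\qquad(0<u\le1,\ 0\le u'\le1).$$
Average over $u'$ distributed as $\beta$. By Lemma 7(i), every positive value $u$ of $\beta$ satisfies $J_a(\theta u)\lesssim u^{-1/5}\bar J_a$.

The event $\alpha\le\beta$ implies $\beta\ge\alpha_0:=\min\alpha$, which forces $\beta>0$. Combining these facts with (16) and Lemma 7(ii),
$$S_3\lesssim M\,\mathbb E\big[r_b\beta^{-3/5}\,\mathbb I\{\beta\ge\alpha_0\}\big]\lesssim\delta^{1/4}M .$$

**3.4.** If $t\le\delta^{1/3}$, then $I_m(t)\gtrsim\delta^{-1/3}$ by (13). Hence
$$S_4\le\mathbb Er_a\le2N_a(1)\le2\sqrt{\bar J_a}\lesssim\delta^{1/6}M.$$
If $t>\delta^{1/3}$, then $\beta+t\alpha\ge t(\alpha+t\beta)$ gives $S_4\le S_2/t\lesssim\delta^{1/6}M$.

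This proves (14), and with it Lemma 6. ∎

## Appendix C. Proof of Theorem 3

**1. The iterates stay in a compact set.** At a regular point with positive coordinates, $Y_e>0$ on the all-plus pattern. So $\ell$ is strictly concave in each coordinate. For $x_e<\lambda/2$, Lemmas 1 and 2 give
$$\partial_e\ell\ge\lambda\max|Y_e|-2x_e\max Y_e^2>0 .$$
Thus every update sets its coordinate to at least $\lambda/2$. As $\ell$ never decreases, the iterates remain in a compact set of regular points of $(0,1]^E$.

**2. Every limit point is stationary.** Given a limit point, pass to a subsequence of sweeps along which all intermediate points converge. Call the limits $z_0,\dots,z_{|E|}$; the given point is among them. They all have the same value of $\ell$.

The points $z_{i-1}$ and $z_i$ differ at most in the $i$th coordinate. By continuity, $z_i$ satisfies the first-order condition in that coordinate, so strict concavity forces $z_{i-1}=z_i$. The common point is therefore stationary. By Theorem 1 it equals $s$, and compactness gives convergence. ∎

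## Appendix D. Proof of Theorem 4

**1. Concentration.** The polynomial $P_x(y)$ is multi-affine. It is a positive combination of products of factors $1\pm x_e$, each at least $f$ on $\mathcal B$. Its partial derivatives of order $j$ are therefore at most $f^{-j}P_x(y)$ in absolute value.

Hence the partial derivatives of $\log P_x(y)$ of order $j\le3$ are $O(f^{-j})$. More precisely, $|\partial_e\log P_x|\le f^{-1}$ and $|\partial_e^2\log P_x|\le f^{-2}$.

Take a grid in $\mathcal B$ whose mesh is a small constant times $f^2\xi/n$. The logarithm of its size is $O(n\log(n/(f\xi)))$. Apply Hoeffding's inequality to the gradient at each grid point and to the Hessian at $s$. With probability at least $1-\rho/2$,
$$\sup_{x\in\mathcal B}\|\nabla\hat\ell(x)-\nabla\ell(x)\|_\infty\le\xi,\qquad\max_{e,e'}|\partial_e\partial_{e'}(\hat\ell-\ell)(s)|\le\xi/f .$$
We work on this event. A stationary point of $\hat\ell$ satisfies (3) with $2\xi$ in place of $\xi$. By Theorem 2 it lies in the cube
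$$Q=\{x:\|x-s\|_\infty\le2C_0\delta\xi\}.$$
This proves (i). From now on, assume $\xi\le c_0f^3/n^2$. For small $c_0$, the radius of $Q$ is at most $\xi\le f$, so $Q$ lies in the interior of $\mathcal B$.

**2. Uniqueness.** Let $v$ be an eigenvector of the positive semidefinite matrix $-\nabla^2\ell(s)$, with eigenvalue $\mu$. Apply Theorem 2 to $x=s+hv$ with tolerance
$$\|\nabla\ell(x)\|_\infty=h\mu\|v\|_\infty+o(h).$$
Letting $h\downarrow0$ gives $\mu\ge1/(C_0\delta)\ge2$.

On $Q$, each entry of $\nabla^2\hat\ell(x)-\nabla^2\ell(s)$ is $O(n\xi/f^3)$. The operator norm of this difference is thus $O(n^2\xi/f^3)$, which is at most $1$. So $\hat\ell$ is $1$-strongly concave on $Q$. Its maximizer $\hat x$ on $\mathcal B$ is therefore its only stationary point.

**3. Cyclic updates.** We check that, with high probability, $\hat\ell$ is strictly concave in every coordinate throughout $\mathcal B$. It suffices that for every $x$ and $e$, some sample has $Y_e\ne0$.

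Every message vanishes with probability at most $\frac12$. This is clear at a leaf. Suppose that $A$ and $B$ vanish with probabilities $p,p'\le\frac12$. By Lemma 1, each is at least as likely to be positive as negative. Since $A\circ B=0$ requires $A=-B$,
$$\mathbb P(A\circ B=0)\le pp'+\tfrac12(1-p)(1-p')\le\tfrac12 .$$
Thus each set $\{y:Y_e\ne0\}=\{y:\partial_eP_x(y)\ne0\}$ has probability at least $\frac14$.

By [13], $j$ polynomials of degree at most $d$ in $N$ variables have at most $\binom{jd+N}{N}$ zero patterns. Here $d,N\le2n$. So for fixed $e$, these sets form a class of VC dimension $O(n\log n)$ as $x$ varies.

The ε-net theorem [10, 1] states that, for a class of VC dimension $\nu$, a sample of size $O(\nu+\log(1/\rho'))$ meets every member of probability at least $\frac14$, except with probability $\rho'$. Take $\rho'=\rho/(4n)$ and a union bound over the edges. Strict concavity then holds except with probability $\rho/2$. Step 2 of Appendix C now applies to $\hat\ell$ on the compact set $\mathcal B$, and proves (ii).

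**4. Random updates.** Let $\Gamma=\hat\ell(\hat x)-\hat\ell(x)$, and let $g_e$ be the gain from updating edge $e$. Since $P_x(y)\ge(f/2)^{2n}$ on $\mathcal B$, we have $\Gamma\le2n\log(2/f)$.

Suppose first that (3) fails at some edge with $\hat\ell$ in place of $\ell$. An uphill step of length $\xi f^2$ in that coordinate stays in $\mathcal B$. By the bound on second derivatives, $g_e\ge\xi^2f^2/2$.

Otherwise, Theorem 2 gives $x\in Q$. For each edge, the step $f^2\partial_e\hat\ell(x)$ has length at most $f$ and stays in $\mathcal B$. By strong concavity on $Q$,
$$\sum_eg_e\ge\tfrac12f^2\|\nabla\hat\ell(x)\|_2^2\ge f^2\Gamma .$$
In both cases,
$$\sum_eg_e\ge\frac{\xi^2f^2}{4n\log(2/f)}\,\Gamma .$$
Dividing by $|E|\le2n$ proves (iii). ∎
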